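# A Square-Root Law for Training Through Chain TensorSketch

Claude

*Autonomous unpublished manuscript*

## Abstract

TESSAL trains a multilinear network of depth $L$ and width $k$ on a risk compressed by a Chain TensorSketch with $m$ buckets, and then deploys the network without the sketch. Its $O(L/m)$ variance guarantee concerns a network fixed before the sketch is drawn, whereas a trained network depends on the sketch. We ask how large $m$ must be for the sketched risk to be accurate on all networks of bounded tensor norm at once. For fixed $L$ and $k\to\infty$, the answer is
$$m=k^{\sqrt L+O(1)}.$$
Below exponent $\sqrt L-2$, hash collisions create *ghost networks*, which fit the sketched data while computing almost the zero function. Norm-penalized training then collapses on every realizable dataset. From exponent $\sqrt L+19$ on, the sketched risk is uniformly accurate whenever the gate vectors are spread over their coordinates. Variance bounds give this only beyond exponent $L$. The upper bound rests on a Haagerup-type inequality for the random graph defined by the hashes.

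## 1. Introduction

Analytic continual learning replaces past data by additive statistics from which the training loss can be evaluated. For a network with frozen input-dependent gates, the exact statistics are second moments of a feature tensor with $k^L$ entries. Whitaker et al. [1] compress this tensor with a Chain TensorSketch and store $O(m^2)$ numbers. They push the weights through the same sketch, minimize the resulting risk, and use the unsketched network at test time.

For each fixed network, the sketched risk converges to the true risk as $m/L\to\infty$. An optimizer, however, sees the hash functions and has about $Lk^2$ weights with which to exploit them. *How wide must the sketch be before it is safe to optimize over it?*

A parameter count suggests $m=\mathrm{poly}(k,L)$. The only bound that we know to follow from earlier work is $m\gg k^L$, which is no compression at all. Neither is the truth. In about $\log_k m$ layers, a network can route nearly $k$ paths into one bucket and so multiply its squared sketched norm by nearly $k$. Over $L$ layers the gain is about $k^{L/\log_k m}$. The sketch fails when this gain exceeds $m$, which happens at $\log_k m\approx\sqrt L$. Most of our work goes into showing that no network does substantially better.

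We make four contributions.

- **The threshold.** We determine the exponent of the required width up to an additive constant, at every depth (Theorem 1).
- **Ghost networks.** Below the threshold, networks of vanishing norm match the risk of any fixed bounded network in the sketch, on every data distribution (Section 4).
- **The amplification law.** The largest squared-norm gain of a network is about $k^{L/\log_k m}$ (Theorem 2).
- **Neighbouring designs.** Flat TensorSketch needs exponent at least $L/2$. One fast rotation per layer makes the chain's exponent independent of depth (Proposition 3).

| Sketch, with $m=\lceil k^\mu\rceil$ | Not uniformly accurate | Uniformly accurate |
|---|---|---|
| Chain, from variance bounds [1, 2] | no result | $\mu>L$ |
| **Chain, Theorem 1** | $\mu<\max(2,\sqrt L-2)$ | $\mu\ge\sqrt L+19$, spread gates |
| Flat | $\mu<L/2$ (Proposition 3) | $\mu>L$ (from [3]) |
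| Chain with rotations | not studied | $\mu>6$ (Proposition 3) |

## 2. Related Work

**Gated multilinear networks.** Networks with frozen gates were studied as semi-random features [4] and as GaLU networks [5]. The architecture, the sketch and the sketched risk analysed here are those of [1].

**Recursive tensor sketching.** TensorSketch [3] has variance $O(3^L/m)$, and Ahle et al. [2] reduced this to $O(L/m)$ by recursion. Recent work applies the recursive sketch to tensor-network contraction [6] and obtains linear dependence on the order for Gaussian tensor-train sketches [7, 8]. These embedding guarantees concern tensors or subspaces fixed in advance. The networks span the whole tensor space, so a subspace embedding cannot compress them.

**Uniform guarantees.** Dense and modewise maps can embed all low-rank tensors, or the image of a polynomial map [9, 10, 11]. Haupt et al. [12] obtain uniform guarantees for tensor regression by sketching the samples instead of the features. Such arguments need strong tail bounds or incoherence. Chain TensorSketch has one nonzero entry per column, its columns are dependent, and every basis tensor is a network. Maps this sparse are known to embed sparse vectors poorly [13]. We instead compare an arbitrary network with spread data, and compression remains possible.

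**Borrowed ideas.** We split vectors into heavy and light parts in the manner of Kahn and Szemerédi [14]. Lemma 6 is modelled on Haagerup's inequality for free groups [15] and uses Rudin's moment bound for sets with distinct sums [16]. We also use Maurey's sampling argument [17] and the randomized rotation of Ailon and Chazelle [18].

## 3. Preliminaries and Uniform Fidelity

**Asymptotics.** Unless stated otherwise, $L\ge2$ and $\mu\ge1$ are fixed, $k\to\infty$, and $m=\lceil k^\mu\rceil$. "Whp" means with probability tending to one. We write $a\lesssim b$ if $a\le(\log k)^Cb$ for large $k$, with $C$ independent of $k$. Unmarked norms are Euclidean or Frobenius.

**Networks.** Let $\mathcal G_\ell$ be the set of tensors
$$G(i_1,\dots,i_\ell)=w(i_\ell)\prod_{j<\ell}W_j(i_{j+1},i_j),\qquad w\in\mathbb R^k,\quad W_j\in\mathbb R^{k\times k},$$
and let $\mathcal B_\ell=\{G\in\mathcal G_\ell:\|G\|\le1\}$. Given frozen maps $\phi_\ell(x)\in\mathbb R^k$, put $P(x)=\phi_1(x)\otimes\dots\otimes\phi_L(x)$. The decoupled-gate MLP of [1] computes $\langle G,P(x)\rangle$ with $G\in\mathcal G_L$. We treat one output. The upper bounds apply to several outputs coordinatewise.

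**The sketch.** For $2\le\ell\le L$, draw independent, fully random functions
$$h_\ell:\mathbb Z_m\to\mathbb Z_m,\quad a_\ell:[k]\to\mathbb Z_m,\quad s_\ell:\mathbb Z_m\to\{\pm1\},\quad\sigma_\ell:[k]\to\{\pm1\}.$$
Define $Q_\ell(i)e_r=\sigma_\ell(i)s_\ell(r)\,e_{h_\ell(r)+a_\ell(i)}$. Regard $[k]$ as a subset of $\mathbb Z_m$. On tensors of any order $\ell\le L$, the Chain TensorSketch is the linear map
$$S(e_{i_1}\otimes\dots\otimes e_{i_\ell})=Q_\ell(i_\ell)\cdots Q_2(i_2)\,e_{i_1}.$$
It satisfies $\mathbb E\,S^\top S=I$. For an absolute constant $C$, every fixed $G\in\mathcal G_L$ and $x$, and $m\ge CL$, one has [1, Theorem 2; 2]
$$\mathbb E\,\mathrm{err}_x(G)^2\le \frac{CL}{m}\|G\|^2\|P(x)\|^2,\qquad \mathrm{err}_x(G):=\langle SG,SP(x)\rangle-\langle G,P(x)\rangle.\tag{1}$$

**Data.** For each $k$, fix a distribution of $(x,y)$ independently of the sketch, for example the empirical distribution of a stream. Normalize it so that $\mathbb E y^2\le1$ and $\mathbb E\|P(x)\|^2\le1$. The true and sketched risks are
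$$\mathcal L(G)=\mathbb E_{x,y}(\langle G,P(x)\rangle-y)^2,\qquad\widetilde{\mathcal L}(G)=\mathbb E_{x,y}(\langle SG,SP(x)\rangle-y)^2.$$
The gates are *spread* if $\|\phi_\ell(x)\|_\infty^2\lesssim\|\phi_\ell(x)\|^2/k$ for all $\ell\ge2$, uniformly over the support of $x$. Sigmoid and step gates are spread whenever a constant fraction of the gates in each layer are at least $1/2$.

**Definition 1 (Fidelity and Collapse).** The sketch is *faithful* if, for every fixed $\rho$,
$$\sup_{G\in\rho\mathcal B_L}|\widetilde{\mathcal L}(G)-\mathcal L(G)|\to0\quad\text{in probability}.$$
It *collapses* if, for every deterministic $G^*\in\mathcal G_L$ with $\|G^*\|=O(1)$, there is a sketch-dependent $G^\circ\in\mathcal G_L$ with
$$\|G^\circ\|=o_p(1)\qquad\text{and}\qquad\widetilde{\mathcal L}(G^\circ)\le\mathcal L(G^*)+o_p(1).$$

Both notions have a direct meaning for training. Fix $\gamma>0$ and let $\widehat G$ minimize $\widetilde{\mathcal L}(G)+\gamma\|G\|^2$ over $\mathcal G_L$. This is the tensor norm that controls the implicit regularizer of [1].

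- Comparison with $G=0$ gives $\|\widehat G\|^2\le1/\gamma$. So if the sketch is faithful, $\widehat G$ minimizes the full-replay objective $\mathcal L(G)+\gamma\|G\|^2$ up to $o_p(1)$.
- Call the data *realizable* if some bounded $G^*$ has $\mathcal L(G^*)\to0$. If the sketch collapses on such data, comparison with $G^\circ$ gives $\widetilde{\mathcal L}(\widehat G)\to0$ and $\|\widehat G\|\to0$. The sketch reports a perfect fit, while $\mathcal L(\widehat G)=\mathbb Ey^2+o_p(1)$.

## 4. Ghost Networks

### 4.1 The sketch as an automaton

Let $\Gamma$ be the layered graph with a copy of $\mathbb Z_m$ at each level $1,\dots,L$. We call its vertices *states*. Layer $\ell$ has an edge labelled $i$ from $r$ at level $\ell-1$ to $h_\ell(r)+a_\ell(i)$ at level $\ell$. A word in $[k]^L$ traces a path that starts at its first letter, and $S$ sends the word to its final state with a sign.

For a starting level $\ell$ and a tensor $c$ of order $j$, write
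$$T_c=\sum_{p\in[k]^j}c_p\,Q_{\ell+j}(p_j)\cdots Q_{\ell+1}(p_1).$$
Then $S(g\otimes c)=T_cSg$ for every $g$ of order $\ell$.

### 4.2 Funnels

Words that differ in every position use disjoint hidden units, so a network can superpose them freely. If $J$ such words reach the same state, coefficients $\pm1/J$ produce a unit vector from a tensor of squared norm $1/J$.

**Proposition 1 (Funnels).** *Let $k^\tau\ge mk$, and fix a state $r$ at level $\ell\le L-\tau$. There are $c\in\mathcal G_\tau$ and a state $r'$, depending only on the next $\tau$ layers, such that*
$$T_ce_r=e_{r'},\qquad\mathbb E\|c\|^2\le(\tau^2+1)/k.$$
*This holds for all $k$ and $m$, and each hash function need only be pairwise independent.*

### 4.3 Steering

A ghost network applies several funnels in succession. A final block of layers then distributes the result over prescribed buckets.

**Proposition 2 (Cheap Preimages).** *The following hold whp.*

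1. *If $\mu<2$, every $v\in\mathbb R^m$ equals $SG$ for some $G\in\mathcal G_L$ with $\|G\|^2\lesssim mk^{-2}\|v\|^2$.*
2. *If $\mu<\sqrt L-2$, every $v\in\mathbb R^m$ with at most $\log k$ nonzero entries equals $SG$ for some $G\in\mathcal G_L$ with $\|G\|^2\lesssim k^{-\lfloor\mu\rfloor-1}\|v\|^2$.*

Sparse vectors suffice however large the dataset is. Maurey's argument approximates any bounded sketched predictor, in mean square, by one with $\log k$ buckets and squared norm $O(m)$.

## 5. Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1 (Square-Root Law).**

(a) *Collapse.* If $\mu<\max(2,\sqrt L-2)$, the Chain TensorSketch collapses on every data distribution.

(b) *Fidelity.* If $\mu\ge\sqrt L+19$, it is faithful on every distribution with spread gates. If $\mu>L$, it is faithful on every distribution.

Thus the $m\times m$ statistic needs $k^{2\sqrt L+O(1)}$ entries, compared with $k^{2L}$ for the exact moment tensor. No width of the form $C(L)k^{c}$, with $c$ independent of $L$, is faithful at all depths.

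The threshold is governed by the *amplification*
$$\Lambda_\ell=\max_{G\in\mathcal B_\ell}\|SG\|^2\ \ge1.$$

**Theorem 2 (Amplification Law).**

(a) *Lower bound.* For all $m\ge k\ge2$, all $L$ and pairwise independent hashes, with $\tau=\lceil\log_km\rceil+1$,
$$\mathbb E[\Lambda_L^{-1}]\le\big((\tau^2+1)/k\big)^{\lfloor(L-1)/\tau\rfloor}.$$

(b) *Upper bound.* Let $t\ge10$ be an integer with $\mu>t+10$. Whp, for all $\ell\le L$,
$$\Lambda_\ell\lesssim k^{(1+10/t)\lceil(\ell-1)/t\rceil}.$$

**Insight.** Both bounds say that a network gains about one factor of $k$ every $\mu$ layers. Light coordinates cannot be amplified, because their random signs defeat all networks simultaneously. Heavy coordinates are few, and over slightly fewer than $\mu$ layers the paths between them behave almost like paths in a tree. The one remaining source of gain is that $k$ hidden units enter each block of layers and can add coherently.

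**Proposition 3 (Flat and Rotated Sketches).**

1. *If $\mu<L/2$, flat TensorSketch is not faithful, even for a single data point with $\|P(x)\|=1$ and $y=0$.*
2. *Let $H$ be an orthogonal matrix with entries $O(m^{-1/2})$, such as the Hartley transform. Let the $D_\ell$ be independent diagonal matrices of random signs. Replace $Q_\ell(i)$ by $Q_\ell(i)HD_\ell$. If $\mu>6$, the resulting sketch is faithful on every distribution, at every fixed depth.*

A polynomial bound in part 2 is expected from the high-probability sketches of [2], and we include it to locate the cause of the square-root law. The contraction in [1] needs no fast transforms because each layer maps basis vectors to basis vectors. Funnels exploit exactly this property. The rotation removes it, at a cost of $O(km\log m)$ operations per layer on the parameter side.

## 6. Conclusion

Chain TensorSketch needs width $O(L)$ to evaluate one network and width $k^{\sqrt L+O(1)}$ to evaluate all of them. The second figure is far below that of the flat sketch, but its exponent still grows with depth. Adding a fast rotation to each layer removes this growth.

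---

## Appendix A. Complete Proofs

### A.1 Basic tools

**Lemma 1 (Networks).**

1. *$\mathcal G_2$ contains all matrices. Tensor products of networks are networks. Contracting the last mode with a vector maps $\mathcal G_\ell$ into $\mathcal G_{\ell-1}$. Any linear combination of words that pairwise differ in every position is a network.*
2. *Every $G\in\mathcal G_{\ell+j}$ equals $\sum_{i=1}^kg_i\otimes c_i$ with $g_i\in\mathcal G_\ell$, $c_i\in\mathcal G_j$ and $\|G\|^2=\sum_i\|g_i\|^2\|c_i\|^2$.*
3. *$\mathcal B_\ell$ is compact. For each fixed $R$, it contains a $k^{-R}$-net $\mathcal N_\ell$ with $\log|\mathcal N_\ell|\lesssim k^2$.*

*Proof.* (1) The first claim is immediate. For a tensor product, join the two networks by a rank-one matrix. A contraction only changes the output vector. For a combination of words $p$, put $W_j(p_{j+1},p_j)=1$ along each word, set the other entries to zero, and place the coefficients in $w$.

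(2) Split according to the $\ell$-th letter $i$. The resulting $g_i$ have disjoint supports.

(3) Let $\nu_j(i)$ be the norm of the tensor that feeds unit $i$ of layer $j$. Thus $\nu_1=1$ and $\nu_{j+1}(i)^2=\sum_{i'}W_j(i,i')^2\nu_j(i')^2$. Replace $W_j(i,i')$ by $W_j(i,i')\nu_j(i')/\nu_{j+1}(i)$, with $0/0=0$, and replace $w(i)$ by $w(i)\nu_\ell(i)$. The tensor is unchanged, and all $O(k^2)$ parameters now lie in $[-1,1]$. The parametrization is $k^{O(1)}$-Lipschitz on this cube, which gives both claims. ∎

Every linear map to which we apply a net has operator norm $k^{O(1)}$. We fix $R$ so large that passing from $\mathcal N_\ell$ to $\mathcal B_\ell$ costs at most $1/k$.

**Lemma 2 (Maxima).** *Let $F_1,\dots,F_M$, with $M\ge8$, be polynomials of degree at most $q\in\{1,2\}$ in independent random signs. Then*
$$\mathbb E\max_iF_i^2\le e^2(\log M)^q\max_i\mathbb EF_i^2.$$
*In particular, if $\log M\lesssim k^2$, then whp $\max_i|F_i|\lesssim k^q\max_i(\mathbb EF_i^2)^{1/2}$.*

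*Proof.* Hypercontractivity [19] states that $\|F\|_{L^p}\le(p-1)^{q/2}\|F\|_{L^2}$ for $p\ge2$ and any degree $q$. Take $p=\log M$ and bound the maximum by the $\ell_p$ norm. The last claim follows from Markov's inequality. ∎

We also use two elementary facts. First, for two distinct words of length $j$, read from the same state or from the start of the chain,
$$\Pr[\text{they end in the same state}]\le j/m.\tag{2}$$
Indeed, just after the last position at which they differ, their states agree with probability at most $1/m$. Each later layer merges distinct states with probability $1/m$. Only pairwise independence is used.

Second, suppose a random map on $M$ points makes each distinct pair collide with probability at most $\pi$. Its image $U$ satisfies
$$\mathbb E\,|U|^{-1}\le1/M+\pi.\tag{3}$$
This holds because, by Cauchy–Schwarz, at least $M^2/|U|$ ordered pairs have equal images.

### A.2 Lower bounds

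**Proof of Proposition 1.** Let $n_u$ be the number of words of length $\tau$ that lead from $r$ to $u$. Let $q_u$ count the ordered pairs of these words that agree in some position, including equal pairs, and put $q=\sum_uq_u$.

Turán's theorem says that a graph with $n$ vertices and $e$ edges has an independent set of size at least $n^2/(n+2e)$. Hence some state $r'$ is reached by $J$ words that pairwise differ everywhere, where
$$J\ge\max_{u:\,n_u>0}\frac{n_u^2}{q_u}\ge\frac{\sum_un_u^2}{q}\ge\frac{k^{2\tau}}{mq}.$$
Give each of these words the coefficient $\pm1/J$ that cancels the sign of its path. By Lemma 1 this defines $c\in\mathcal G_\tau$, with $T_ce_r=e_{r'}$ and $\|c\|^2=1/J$.

At most $\tau k^{2\tau-1}$ pairs of words agree in some position. So (2) gives $\mathbb Eq\le k^\tau+\tau^2k^{2\tau-1}/m$, and therefore $\mathbb E[1/J]\le(1+\tau^2)/k$. ∎

**Proof of Theorem 2(a).** Start with the letter 1, append $n=\lfloor(L-1)/\tau\rfloor$ funnels, and pad with fixed letters. The resulting network has $\|SG\|=1$. The starting state of each funnel depends only on earlier layers. Hence $\mathbb E\|G\|^2\le((\tau^2+1)/k)^n$. ∎

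**Proof of Proposition 2.** (1) Fix the first $L-2$ letters. Let $U$ be the set of values of $h_L$ on the states reached by the $k$ choices of letter $L-1$. By (2) and (3), $\mathbb E|U|^{-1}\le1/k+L/m$. So whp $|U|\ge k/\log k$.

Given such a $U$, the number of $i$ with $r-a_L(i)\in U$ is binomial with mean at least $k^2/(m\log k)$. This mean grows polynomially in $k$. By Chernoff's bound, whp every bucket $r$ receives $n_r\ge k^2/(2m\log k)$ of our $k^2$ words. Give each word in bucket $r$ the coefficient $\pm v_r/n_r$, cancelling its sign. The result is a network by Lemma 1. It has sketch $v$ and squared norm $\sum_rv_r^2/n_r$.

(2) Put $n=\lfloor\mu\rfloor+1$ and $\tau=n+1$. Then $k^\tau\ge mk$. Also $\tau<\sqrt L$, so $1+n\tau+\tau=1+\tau^2\le L$. Using $n$ funnels and padding, we obtain $g\in\mathcal G_{L-\tau}$ and a state $r$ with $Sg=\pm e_r$. By Markov's inequality, whp $\|g\|^2\lesssim k^{-n}$.

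Choose $N=\lfloor\log k\rfloor$ disjoint alphabets in $[k]$, each of size $k'=\lfloor k/N\rfloor$. For large $k$ we have $(k')^n\ge m$. Fix one alphabet $I$. Read all words of $I^n$ from $r$, apply $h_L$, and call the image $U$. By (2) and (3), $\mathbb E|U|^{-1}\le(\tau+1)/m$. So $|U|\ge m/\sqrt k$ except with probability $O(k^{-1/2})$. In that case $U+a_L(I)=\mathbb Z_m$ except with probability at most $me^{-k'/\sqrt k}$.

A union bound shows that whp every alphabet reaches every bucket. Given $v$, assign a different alphabet to each nonzero coordinate and choose a word that reaches that coordinate. These words differ in every position. So there is $c\in\mathcal G_\tau$ with $T_cSg=v$ and $\|c\|=\|v\|$. Take $G=g\otimes c$. ∎

**Proof of Theorem 1(a).** Put $v=SG^*$. Then $\|v\|=O_p(1)$, and (1) gives $\widetilde{\mathcal L}(G^*)=\mathcal L(G^*)+o_p(1)$. If $\mu<2$, apply Proposition 2(1) to $v$.

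Now let $\mu<\sqrt L-2$. We may assume $v\ne0$. The matrix $\widetilde M=\mathbb E_x[SP(x)(SP(x))^\top]$ has trace $O_p(1)$. Put $\Sigma=\widetilde M+I/m$. Draw $N=\lfloor\log k\rfloor$ independent buckets, choosing $r$ with probability $v_r^2/\|v\|^2$. Let $v'$ be the average of the corresponding vectors $\|v\|^2e_r/v_r$. Over this sampling,
$$\mathbb Ev'=v,\qquad\mathbb E\,(v'-v)^\top\Sigma(v'-v)\le\|v\|^2\operatorname{tr}\Sigma/N.$$
So some $N$-sparse $v'$ satisfies $(v'-v)^\top\widetilde M(v'-v)=o_p(1)$ and $\|v'\|^2=O_p(m)$.

Proposition 2(2) gives $G^\circ$ with $SG^\circ=v'$. Its norm is $o_p(1)$, because $\lfloor\mu\rfloor+1>\mu$. The triangle inequality in $L^2(x,y)$ gives $\widetilde{\mathcal L}(G^\circ)^{1/2}\le\widetilde{\mathcal L}(G^*)^{1/2}+o_p(1)$. ∎

### A.3 The hash graph

In Sections A.3–A.6, $t\ge10$ is an integer, $\mu>t+10$, and $b=\lfloor t/2\rfloor+5$.

The graph $\Gamma$ has small dense subgraphs inside a single layer, because shifts commute. We therefore consider *thin* subgraphs: those whose edges in each single layer form an undirected forest.

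**Lemma 3 (Typical Hashes).** *Whp the following hold.*

- **(H1)** *For each $\ell$, distinct multisets of $b$ letters have distinct sums under $a_\ell$.*
- **(H2)** *Every fibre of every $h_\ell$ has size at most $\log k$.*
- **(H3)** *$S$ is an isometry on tensors of each order at most 8.*
- **(H4)** *Every thin subgraph with $V\le k^7\log k$ vertices and $E$ edges has $E-V\le V/(t+2)$.*

By (H1), $a_\ell$ is injective, and each nonzero element of $\mathbb Z_m$ has at most one representation as $a_\ell(i)-a_\ell(i')$.

*Proof.* Two distinct multisets have equal sums with probability at most $b/m$, and $2b<\mu$. This proves (H1). Property (H2) fails with probability at most $Lm/\lceil\log k\rceil!\to0$. Property (H3) follows from (2), since $k^{16}/m\to0$.

For (H4), condition on the $a_\ell$. A *pattern* is a thin graph on $[V]$ with prescribed levels and edge labels. We claim that a pattern with $E$ edges has at most $m^{V-E}$ injective embeddings in $\Gamma$ in expectation.

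Consider a tree in layer $\ell$ of the pattern, with $p\ge1$ tails, $q\ge1$ heads and $p+q-1$ edges. The position of one head determines the positions of all $q$ heads. It also determines the value of $h_\ell$ at all $p$ tails. Summing over all trees, there are at most $m^{V-\sum(q-1)}$ candidate embeddings. Each occurs with probability at most $m^{-\sum p}$. This proves the claim.

If (H4) fails, then after deleting edges it fails with $E=V+d$, where $d=\lfloor V/(t+2)\rfloor+1$. There are at most $L^V\binom{V^2k}{E}\le L^V(eVk)^E$ patterns. Each subgraph arises from $V!\ge(V/e)^V$ embedded patterns. The expected number of such subgraphs is therefore at most
$$(e^2Lk)^V\Big(\frac{eVk}{m}\Big)^d\le\Big((e^2Lk)^{t+2}\,\frac{ek^8\log k}{m}\Big)^d.$$
The base tends to zero because $\mu>t+10$. Each $d\ge1$ corresponds to at most $t+2$ values of $V$, so the sum over $V$ tends to zero. ∎

Until the end of Section A.6, fix hashes that satisfy (H1)–(H4), and fix the $\sigma_\ell$. Only the signs $s_\ell$ remain random.

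In Lemmas 4 and 5, $A$ and $B$ are nonempty sets of at most $k^7$ states each, at levels $\ell$ and $\ell+j$, where $1\le j\le t$.

**Lemma 4 (Small Hulls).** *At most $t^2(|A|+|B|)$ vertices lie on directed paths from $A$ to $B$.*

*Proof.* Put $n=|A|+|B|$, and start with the edgeless graph on $A\cup B$. While some path from $A$ to $B$ has a missing vertex, add a maximal run of missing vertices of that path, with the path edges incident to them.

Each step adds at most $t-1$ vertices, and one more edge than vertices. The new edges lie in different layers and each has a new endpoint, so the graph stays thin. After $(t+1)n$ steps we would have $V\le t^2n$ and $E-V=tn>V/(t+2)$, contradicting (H4). So the process stops earlier, with at most $t^2n$ vertices. ∎

In particular, two states at most $t$ levels apart are joined by $O(1)$ paths. By (H2), a word of length at most $t$ and an end state determine at most $(\log k)^t$ paths. For any tensor $c$ of order at most $t$, these facts and Cauchy–Schwarz give
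$$\max_{r,r'}|T_c(r',r)|\lesssim\|c\|_\infty,\qquad\max_{r'}\sum_rT_c(r',r)^2\lesssim\|c\|^2.\tag{4}$$

Put $D=2t+5$. Degrees in a family of paths mean degrees in the union of those paths.

**Lemma 5 (Branching and Merging).** *Consider a nonempty family of paths from $A$ to $B$, and levels $l,l'\in[\ell,\ell+j]$ with $l'\ge l+2$. Then some vertex of the family at level $l$ has out-degree less than $D$, or some vertex at level $l'$ has in-degree less than $D$.*

*Proof.* Suppose not. Keep all vertices of the family at levels strictly between $l$ and $l'$. For each vertex at level $l+1$, keep one in-neighbour. For each vertex at level $l'-1$, keep one out-neighbour. Keep all edges of the family between kept vertices.

Let $n_i$ be the number of kept vertices at level $i$. Let $n=\max_{l<i<l'}n_i$, attained at $i^*$. Then $n_l,n_{l'}\le n$, so $V\le(t+1)n$.

Let $\kappa_i$ be the number of components of the bipartite graph between levels $i-1$ and $i$. These graphs have no isolated vertices. In the first and last layers, each component contains at least $D$ interior vertices. So $\kappa_{l+1},\kappa_{l'}\le n/D$. For the other layers, use $\kappa_i\le n_{i-1}$ if $i\le i^*$, and $\kappa_i\le n_i$ if $i>i^*$. These bounds sum to $\sum_{l<i<l'}n_i-n$.

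Take a spanning forest in every layer. The resulting thin graph has
$$E-V=\sum_{l<i<l'}n_i-\sum_{l<i\le l'}\kappa_i\ge n\Big(1-\frac2D\Big)>\frac{t+1}{t+2}\,n\ge\frac V{t+2}.$$
By Lemma 4, $V\le2t^2k^7$. This contradicts (H4). ∎

### A.4 A Haagerup-type inequality on sparse vectors

**Lemma 6.** *Let $c$ be any tensor of order $1\le j\le t$. If $v$ has at most $k^7$ nonzero entries and $u$ has at most $k^5$, then*
$$|\langle u,T_cv\rangle|\lesssim k^{5/t}\|u\|\|c\|\|v\|.$$

*Proof.* We bound the sum of $|v_{\rm start}\,c_{\rm word}\,u_{\rm end}|$ over all paths from $\operatorname{supp}v$ to $\operatorname{supp}u$. Number the levels $0,\dots,j$.

*Step 1: partition the paths.* Fix levels $l$ and $l'\ge l+2$. Repeatedly apply Lemma 5 to the remaining paths, and remove all remaining paths through the vertex that it provides. Put them in a first group if that vertex is at level $l$, and in a second group otherwise. In the first group, all out-degrees at level $l$ are less than $D$. In the second, all in-degrees at level $l'$ are less than $D$.

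The common refinement over all pairs $(l,l')$ has at most $2^{t^2}$ classes. It suffices to treat one class. Let $l$ be its first level with an out-degree of at least $D$, or let $l=j-1$ if there is none. All out-degrees before level $l$ are less than $D$. By construction, so are all in-degrees after level $l+1$.

Cut each path into a prefix up to level $l$, a *pivot edge*, and a suffix from level $l+1$. Each start vertex has at most $D^t$ prefixes, and each end vertex has at most $D^t$ suffixes.

*Step 2: reduce to one layer.* Define three nonnegative functions:

- $\alpha(r)^2$ is the sum of $v_{\rm start}^2$ over the distinct prefixes that end at $r$.
- $\beta(r')^2$ is the sum of $u_{\rm end}^2$ over the distinct suffixes that begin at $r'$.
- $\eta_i^2$ is the sum of $c_p^2$ over the words with pivot letter $i$.

Then $\|\alpha\|\lesssim\|v\|$, $\|\beta\|\lesssim\|u\|$ and $\|\eta\|=\|c\|$. Moreover, $\beta$ is supported on $n\le D^tk^5$ points.

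Fix a pivot edge from $r$ to $r'$ with label $i$. Each word is carried by at most $(\log k)^t$ paths through this edge. By Cauchy–Schwarz, the paths through the edge contribute $\lesssim\alpha(r)\eta_i\beta(r')$. Let $h$ and $a$ be the hashes of the pivot layer, and put $\omega=\sum_i\eta_ie_{-a(i)}$. By (H2), the class contributes
$$\lesssim\sum_r\alpha(r)\,(\beta*\omega)(h(r))\lesssim\|\alpha\|\,\|\beta*\omega\|.$$

*Step 3: bound the convolution.* Use the Fourier transform on $\mathbb Z_m$, with the uniform probability measure on frequencies. By (H1),
$$\|\widehat\omega\|_{2b}^{2b}=\|\omega^{*b}\|^2\le b!\,\|\eta\|^{2b}.$$
Define $p$ by $1/p=1/2-1/(2b)$. Interpolating between $\|\widehat\beta\|_2=\|\beta\|$ and $\|\widehat\beta\|_\infty\le\sqrt n\|\beta\|$ gives $\|\widehat\beta\|_p\le n^{1/(2b)}\|\beta\|$. Hölder's inequality now gives $\|\beta*\omega\|\lesssim k^{5/(2b)}\|u\|\|c\|$. Finally, $2b\ge t$. ∎

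### A.5 Proof of Theorem 2(b)

For $X\in\mathbb R^{k\times m}$ with rows $X_i$, write
$$S_\ell X=\sum_iQ_\ell(i)X_i,\qquad\|X\|_*^2=\sum_i\|X_i\|_\infty^2.$$

**Lemma 7 (One Layer).** *Let $X$ and $Y$ be independent of $s_\ell$. Then $F=\langle S_\ell X,S_\ell Y\rangle-\langle X,Y\rangle$ is a quadratic polynomial in $s_\ell$ with mean zero, and*
$$\mathbb E_{s_\ell}F^2\le4(\log k)\|X\|^2\|Y\|_*^2.$$

*Proof.* Drop the index $\ell$. Since $a$ is injective, $F=\sum_{r\ne r'}s(r)s(r')K(r,r')$, where
$$K(r,r')=\sum_{i,i'}\sigma(i)\sigma(i')X_{ir}Y_{i'r'}\,\mathbf 1[h(r)+a(i)=h(r')+a(i')].$$
Hence $\mathbb EF^2\le2\sum K(r,r')^2$.

If $h(r)\ne h(r')$, the sum defining $K$ has at most one term, by (H1). For given $(i,r,i')$, at most $\log k$ states $r'$ satisfy the constraint. So these pairs contribute at most $(\log k)\|X\|^2\|Y\|_*^2$ to $\sum K^2$.

If $h(r)=h(r')$, only the terms with $i=i'$ remain, and $K(r,r')^2\le\|Y\|_*^2\sum_iX_{ir}^2$. By (H2), these pairs contribute at most the same amount. ∎

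**Lemma 8 (One Block).** *Let $\mathcal V$ be a set of unit vectors at level $\ell$, determined by $s_2,\dots,s_\ell$, with $\log|\mathcal V|\lesssim k^2$. Whp,*
$$\|T_cv\|\lesssim k^{5/t}\quad\text{for all }v\in\mathcal V,\ \ 1\le j\le\min(t,L-\ell),\ \ c\in\mathcal B_j.$$

*Proof. Step 1: small sets of outputs.* Write $v=v'+v''$, where $v'$ holds the $k^7$ entries of largest magnitude. Then $\|v''\|_\infty\le k^{-7/2}$.

Condition on all signs except $s_{\ell+1}$. Each coordinate of $T_cv''$ is linear in $s_{\ell+1}$, with second moment $\lesssim k^{-7}$ by (4). By Lemma 2, whp $\|T_cv''\|_\infty\lesssim k^{-5/2}$ for all $v\in\mathcal V$ and $c\in\mathcal N_j$. Applying Lemma 6 to $v'$, we obtain, for all these $v$ and $c$,
$$\|(T_cv)|_B\|\lesssim k^{5/t}\quad\text{for every set }B\text{ of at most }k^5\text{ states}.\tag{5}$$

*Step 2: all outputs.* Let $f_j$ be the supremum of $\|T_cv\|$ over $v\in\mathcal V$ and $c\in\mathcal B_j$, and put $f_0=1$. For $c\in\mathcal N_j$ we have $T_cv=S_{\ell+j}X$, where $X_i=T_{c(\cdot,i)}v$. The slices of $c$ are networks, so $\|X\|\le f_{j-1}$.

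Write $X=X'+X''$, where $X'$ holds the $k^4$ entries of largest magnitude in each row. Then $\|X''\|_*\le k^{-2}f_{j-1}$. Neither $X$ nor $f_{j-1}$ depends on $s_{\ell+j}$. By Lemmas 7 and 2, whp, for all $v\in\mathcal V$ and $c\in\mathcal N_j$,
$$\|S_{\ell+j}X''\|^2\lesssim f_{j-1}^2+k^2\cdot f_{j-1}\cdot k^{-2}f_{j-1}\lesssim f_{j-1}^2.$$

The vector $S_{\ell+j}X'$ is supported on a set $B$ of at most $k^5$ states. Outside $B$, the vector $T_cv$ agrees with $S_{\ell+j}X''$. On $B$ we use (5). Passing from the net to $\mathcal B_j$ gives $f_j\lesssim f_{j-1}+k^{5/t}$. There are at most $t$ such steps, which proves the lemma. ∎

To prove the theorem, apply Lemma 8 to the normalized nonzero vectors $Sg$ with $g\in\mathcal N_\ell$. Since $\Lambda_\ell\ge1$, the net error is absorbed. Thus whp, for all $g\in\mathcal G_\ell$ and $c\in\mathcal G_j$ with $j\le t$,
$$\|T_cSg\|\lesssim k^{5/t}\Lambda_\ell^{1/2}\|g\|\|c\|.$$
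For $G\in\mathcal G_{\ell+j}$, Lemma 1(2) and Cauchy–Schwarz give
$$\|SG\|\le\sum_{i=1}^k\|T_{c_i}Sg_i\|\lesssim k^{5/t}\Lambda_\ell^{1/2}\sqrt k\,\|G\|.$$
Hence $\Lambda_{\ell+j}\lesssim k^{1+10/t}\Lambda_\ell$. Iterate from $\Lambda_1=1$. ∎

### A.6 Proof of Theorem 1(b)

Put $Z=\mathbb E_x\sup_{G\in\mathcal B_L}\mathrm{err}_x(G)^2$. On $\rho\mathcal B_L$ we have $|\widetilde{\mathcal L}^{1/2}-\mathcal L^{1/2}|\le\rho\sqrt Z$ and $\mathcal L^{1/2}\le\rho+1$. So it suffices to show that $Z\to0$ in probability.

The case $\mu>L$ needs no conditioning on the hashes. By Cauchy–Schwarz, $\sup_G\mathrm{err}_x(G)^2\le\sum_p\mathrm{err}_x(e_p)^2$, where $e_p$ runs over the basis tensors. Then (1) gives $\mathbb EZ\le CLk^L/m\to0$.

Now let $\mu\ge\sqrt L+19$ and suppose that the gates are spread. Put $t=\lceil\sqrt L\rceil+8$, so that $t\ge10$ and $\mu>t+10$. The exponents in Theorem 2(b) are at most
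$$\lambda:=\Big(1+\frac{10}t\Big)\frac{(t-8)^2}{t}+2=t-4-\frac{96t-640}{t^2}<t-4.\tag{6}$$

Fix $x$. By homogeneity, assume that every $\phi_\ell=\phi_\ell(x)$ is a unit vector. Put $z_\ell=S(\phi_1\otimes\dots\otimes\phi_\ell)$. Lemma 7 gives $\mathbb E\|z_\ell\|^2=1$.

*Step 1: the sketched data are flat.* For $1\le j\le\min(t,\ell-1)$ we have $z_\ell=T_cz_{\ell-j}$, where $c=\phi_{\ell-j+1}\otimes\dots\otimes\phi_\ell$. Spread gates give $\|c\|_\infty^2\lesssim k^{-j}$. Each coordinate of $z_\ell$ is linear in $s_{\ell-j+1}$. By (4), its second moment given the other signs is $\lesssim k^{-j}\|z_{\ell-j}\|^2$. Lemma 2 with $M=m$ gives
$$\mathbb E\|z_\ell\|_\infty^2\lesssim k^{-\min(t,\ell-1)}.\tag{7}$$

*Step 2: telescope the error.* For $G\in\mathcal B_L$, let $G^{(\ell)}\in\mathcal B_\ell$ be its contraction with $\phi_{\ell+1},\dots,\phi_L$. Then
$$\mathrm{err}_x(G)=\sum_{\ell=2}^L\delta_\ell,\qquad\delta_\ell=\langle SG^{(\ell)},z_\ell\rangle-\langle SG^{(\ell-1)},z_{\ell-1}\rangle.$$
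The increment $\delta_\ell$ is the quantity $F$ of Lemma 7, with $X_i=SG^{(\ell)}(\cdot,i)$ and $Y_i=\phi_\ell(i)z_{\ell-1}$. Here $\|X\|^2\le\Lambda_{\ell-1}$ and $\|Y\|_*=\|z_{\ell-1}\|_\infty$. Lemma 2 over $\mathcal N_\ell$ gives
$$\mathbb E_{s_\ell}\sup_G\delta_\ell^2\lesssim k^4\Lambda_{\ell-1}\|z_{\ell-1}\|_\infty^2+k^{-2}.\tag{8}$$

*Step 3: bound each increment.* Let $\mathcal E_\ell$ be the event that $\Lambda_{\ell-1}$ obeys the bound of Theorem 2(b). It depends on neither $x$ nor $s_\ell$. We bound $\mathbb E[\mathbf 1_{\mathcal E_\ell}\sup_G\delta_\ell^2]$ in three ranges.

- If $\ell\le8$, it is zero by (H3).
- If $7\le\ell-2<t$, then $\Lambda_{\ell-1}\lesssim k^2$ on $\mathcal E_\ell$. By (7) and (8), it is $\lesssim k^{4+2-7}$.
- If $\ell-2\ge t$, it is $\lesssim k^{4+\lambda-t}+k^{-2}$, which tends to zero by (6).

These bounds are uniform in $x$. Restore the factor $\|P(x)\|^2$ and integrate over $x$. This gives $\mathbb E[Z\,\mathbf 1_{\cap_\ell\mathcal E_\ell}]\to0$. The events $\mathcal E_\ell$ and (H1)–(H4) hold whp, so $Z\to0$ in probability. ∎

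### A.7 Proof of Proposition 3

(1) The flat sketch uses independent $a_\ell,\sigma_\ell$ for $1\le\ell\le L$. It sends a word $p$ to the bucket $\sum_\ell a_\ell(p_\ell)$ with sign $\sigma(p)=\prod_\ell\sigma_\ell(p_\ell)$. Let $n(p)$ be the number of words in the bucket of $p$. The unit-norm network $G=\bigotimes_\ell(\sigma_\ell/\sqrt k)$ satisfies
$$\langle SG,SP\rangle=k^{-L/2}\sum_pP_p\,\sigma(p)\,n(p).$$

At least half of all words have $n(p)\ge k^L/(2m)$. By symmetry, each fixed word has this property with probability at least $1/2$. So with probability at least $1/3$, such words carry a quarter of $\sum_pP_p^2=1$.

On that event, the displayed polynomial in the signs has degree $L$ and second moment at least $k^L/(16m^2)$. Hypercontractivity and the Paley–Zygmund inequality show that $\widetilde{\mathcal L}(G)\ge k^L/(32m^2)$ with probability bounded away from zero. This bound tends to infinity, while $\mathcal L(G)\le1$.

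(2) Lemma 7 needs only (H2) and the case $b=2$ of (H1). Both hold whp when $\mu>4$. We now write $S$, $\Lambda_\ell$ and $z_\ell$ for the rotated sketch.

For $G\in\mathcal N_\ell$, let $X$ have rows $HD_\ell\,SG(\cdot,i)$. Apply Lemma 2 in the signs $D_\ell$ to the coordinates of the normalized rows. Whp $\|X\|_*\lesssim km^{-1/2}\|X\|$ for all such $G$. Lemmas 7 and 2 then give
$$\Lambda_\ell-\Lambda_{\ell-1}\lesssim(k^3m^{-1/2}+k^{-1})\Lambda_{\ell-1}.$$
Since $\mu>6$, whp $\Lambda_\ell\le2$ for every $\ell\le L$.

Lemma 2 also gives $\mathbb E\|HD_\ell z_{\ell-1}\|_\infty^2\lesssim1/m$. Inequality (8) holds with $HD_\ell z_{\ell-1}$ in place of $z_{\ell-1}$. So on the event $\Lambda_{\ell-1}\le2$, each increment contributes $\lesssim k^4/m+k^{-2}$ in expectation. As in Section A.6, $Z\to0$ in probability. ∎

## Appendix B. Discussion and Limitations

**Some spread is necessary.** Suppose that $P(x)$ is a basis tensor $e_p$, that $y=0$, and that $\mu<L$. At most $m$ words are alone in their buckets. By symmetry, whp $p$ collides with another word $p'$. The network $e_{p'}$ then has true risk 0 and sketched risk 1. So one-hot gates require the full exponent $L$.

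**Range of the results.** Theorem 1 is asymptotic in $k$ at fixed depth, and the hidden logarithmic factors depend on $L$. We have not optimized the additive constants 2 and 19. The exact exponent is determined here only for $L=2$, where it equals 2. Proposition 1 and Theorem 2(a) hold for all parameters and for pairwise independent hashes. The other results use fully random hashes and signs, which are one admissible instance of the construction in [1].

**Relation to TESSAL's experiments.** Our training statements concern global minimizers of the squared risk with a tensor-norm penalty. The solver in [1] uses different penalties and stops after 80 steps. It is also evaluated by classification accuracy, which is unchanged when all outputs are scaled down. We ran no experiments, and our theorems do not contradict the reported accuracies. They show that the variance bound alone does not justify optimizing through the sketch.
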